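# A Short Proof of the Universal Separation of Constructive and Destructive Electoral Control Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electoral control, a chair adds, deletes, or partitions candidates or voters in order to make a given candidate win (constructive control) or to stop that candidate from winning (destructive control). Chavrimootoo et al. recently proved that, among the 44 standard control types, a constructive type and a destructive type with the same input fields differ under every voting rule. Their proof treats five groups of types in turn. We give a short proof that treats all the types at once. It uses an input with one candidate and no votes, which Carleton et al. had pointed out for a single pair of types. We also shorten the proofs of two companion results of Chavrimootoo et al.: a sufficient condition for incomparability, and a characterization of when the two winner models agree for control by adding or deleting.

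## 1 Introduction

Bartholdi, Tovey, and Trick [1] began the computational study of electoral control by asking whether a chair can make a favored candidate win through changes to an election's structure. Hemaspaandra, Hemaspaandra, and Rothe [6] added the destructive versions of these problems and the usual rules for handling ties in subelections. This line of work produced 44 standard control types.

Different definitions need not give different problems. Hemaspaandra, Hemaspaandra, and Menton [5] found seven pairs of types that *collapse*, that is, have the same Yes instances, whatever the voting rule. Carleton et al. [2] showed that no other pair always collapses, and classified all compatible pairs under plurality, veto, and approval. They later studied the search versions of the collapsing pairs [3].

Chavrimootoo et al. [4] considered pairs that *never* collapse. Their main general result, the universal separation theorem [4, Theorem 1], says that under every voting rule each constructive type differs from each destructive type. This covers 172 of the 322 compatible pairs. Their proof, the only one of the full theorem that we know of, starts from an election with one candidate and one vote. It goes through five groups of types and splits each according to whether the candidate wins. For the last group it also distinguishes candidate partitions from voter partitions and lists the possible partitions.

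We prove the same theorem (Theorem 1) without distinguishing groups or examining partitions. If the input has one candidate and *no* votes, there is only one election in which that candidate can ever run, so the chair cannot affect the result. We then give short proofs of [4, Theorems 2 and 3]. No earlier result is used in any of our proofs.

The zero-vote input is not ours. In a parenthetical remark, Carleton et al. [2, Section 2] observe that it separates constructive from destructive control by deleting voters in the nonunique-winner model. Asking whether a lone candidate wins is also the starting point of [4]. Our contribution is the single argument showing that the zero-vote input works for all the types, including the two-round ones.

## 2 Preliminaries

Our model and notation are those of [2, 4, 5].

### 2.1 Elections and Electoral Control

An election $(C,V)$ consists of a finite candidate set $C$ and a finite multiset $V$ of votes. A voting rule $\mathcal E$ assigns to each election a winner set $\mathcal E(C,V)\subseteq C$. Any of $C$, $V$, and $\mathcal E(C,V)$ may be empty. Votes are always restricted to the candidates who are running, and their format will play no role.

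Every control input contains $C$, $V$, and a focus candidate $p\in C$. It may also contain a set $A$ of spoiler candidates disjoint from $C$ (the votes are then over $C\cup A$), a multiset $W$ of spoiler votes, or an integer limit $k\ge 0$. The chair chooses an *action*, which determines a *final election* as shown in Table 1.

For the partition methods, $s(S,U)$ denotes the set of survivors of the subelection $(S,U)$. Under ties-promote (TP) this is $\mathcal E(S,U)$. Under ties-eliminate (TE) it is $\mathcal E(S,U)$ if that set is a singleton, and $\emptyset$ otherwise. Parts of a partition may be empty.

**Table 1.** The standard control methods.

| Method | Extra fields | Action | Final election |
|---|---|---|---|
| UAC (unlimited adding of candidates) | $A$ | $A'\subseteq A$ | $(C\cup A',V)$ |
| AC (adding candidates) | $A,k$ | $A'\subseteq A$, $\lVert A'\rVert\le k$ | $(C\cup A',V)$ |
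| AV (adding voters) | $W,k$ | $W'\subseteq W$, $\lVert W'\rVert\le k$ | $(C,V\cup W')$ |
| DC (deleting candidates) | $k$ | $C'\subseteq C-\{p\}$, $\lVert C'\rVert\le k$ | $(C-C',V)$ |
| DV (deleting voters) | $k$ | $V'\subseteq V$, $\lVert V'\rVert\le k$ | $(C,V-V')$ |
| PV (partition of voters) | none | partition $(V_1,V_2)$ of $V$ | $(s(C,V_1)\cup s(C,V_2),V)$ |
| RPC (run-off partition of candidates) | none | partition $(C_1,C_2)$ of $C$ | $(s(C_1,V)\cup s(C_2,V),V)$ |
| PC (partition of candidates) | none | partition $(C_1,C_2)$ of $C$ | $(s(C_1,V)\cup C_2,V)$ |

Counting TE and TP separately, there are eleven methods. For each, the constructive problem (prefix CC) asks whether some action makes $p$ a winner of the final election. The destructive problem (prefix DC) asks whether some action results in $p$ not being a winner of it. These are the nonunique-winner versions (suffix NUW), and replacing "a winner" by "the unique winner" gives the unique-winner versions (suffix UW). This yields the 44 control types, with names such as $\mathcal E$-CC-DV-UW.

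The main proof uses only three features of these definitions.

- **(F1)** Every input admits an action: add or delete nothing, or put everything in one part.
- **(F2)** Every election that is held takes its candidates and votes from the input.
- **(F3)** The focus candidate misses the final election only if it runs in a subelection that it does not win uniquely. Indeed, it cannot be deleted, a partition either gives it a bye or enters it in a subelection, and a unique winner survives under both TE and TP.

### 2.2 Framework for Separations and Collapses

We identify a control type with its set of Yes instances. Two types are *compatible* if their inputs have the same fields, and as in [2, 4] only compatible types are compared. They *collapse* if they are equal and *separate* otherwise. They are *incomparable* if neither contains the other.

We call an input *bare* if $A=\emptyset$, $W=\emptyset$, and $k=0$, for whichever of these fields it has.

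## 3 Universal Separations and Axiomatic Results

We begin with the universal separation theorem and then turn to its two companions.

**Theorem 1** ([4, Theorem 1])**.** *For every voting rule $\mathcal E$, each constructive control type $\mathcal E\text{-}\mathcal T_1$ separates from each compatible destructive control type $\mathcal E\text{-}\mathcal T_2$.*

*Proof.* Let $I$ be the bare input with $C=\{p\}$ and $V=\emptyset$; by (F1), it admits an action under each type. By (F2), whatever the action, every election in which $p$ runs is $(\{p\},\emptyset)$.

If $p$ does not win that election, then $p$ wins no final election, so $I\in\mathcal E\text{-}\mathcal T_2-\mathcal E\text{-}\mathcal T_1$. If $p$ does win it, then $p$ wins it uniquely, so by (F3) $p$ reaches and uniquely wins every final election, and $I\in\mathcal E\text{-}\mathcal T_1-\mathcal E\text{-}\mathcal T_2$. ∎

Dropping the vote is what makes the methods indistinguishable. With one vote $v$, the candidate can run in two elections, $(\{p\},\{v\})$ and $(\{p\},\emptyset)$, and an arbitrary rule may treat them differently. One must then check that the second cannot affect the outcome. For DV this requires $k=0$. For PV it requires that one part be all of $V$, that surviving one subelection be enough, and that the final election use all of $V$. The proof above needs none of these facts.

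For the same reason, it applies unchanged to any two methods that satisfy (F1)–(F3) and share an input with no votes and no candidate other than $p$. Examples are unlimited deletion and partition into more than two (possibly empty) parts. The one-vote input does not have this reach. Suppose that voters may be deleted without limit, and that $\mathcal E$ elects $p$ in $(\{p\},\{v\})$ but not in $(\{p\},\emptyset)$. Then the one-vote input is a Yes instance of both the constructive and the destructive problem.

Theorem 1 accounts for all universal separations among the standard types. To see this, we use the rule that never elects anyone, which also appears in [2, Section 2].

**Corollary 1.** *Two compatible standard control types separate under every voting rule (empty winner sets being allowed) if and only if one is constructive and the other is destructive.*

*Proof.* Theorem 1 gives the "if" direction. Under the rule that never elects anyone, every constructive type is empty and every destructive type contains all of its inputs. Hence all the other compatible pairs collapse under that rule. ∎

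The same rule shows that the separation in Theorem 1 can be a strict containment, so incomparability needs a hypothesis. The next proof keeps the witness of [4] and merges the five cases given there.

**Theorem 2** ([4, Theorem 2])**.** *Suppose that $\mathcal E(\{p,q\},\{v\})=\mathcal E(\{p\},\{v\})=\{p\}$ for some distinct candidates $p,q$ and some vote $v$ over them. Then each constructive control type $\mathcal E\text{-}\mathcal T_1$ is incomparable with each compatible destructive control type $\mathcal E\text{-}\mathcal T_2$.*

*Proof.* Consider any action on a bare input with election $(\{p,q\},\{v\})$ and either focus candidate. Nothing can be added or deleted. A partition either gives $p$ a bye or enters $p$ in a subelection containing the vote $v$, which $p$ wins uniquely. So the final election is $(\{p\},\{v\})$ or $(\{p,q\},\{v\})$, and its winner set is $\{p\}$.

Thus the input with focus $p$ lies in $\mathcal E\text{-}\mathcal T_1-\mathcal E\text{-}\mathcal T_2$, and the input with focus $q$ lies in $\mathcal E\text{-}\mathcal T_2-\mathcal E\text{-}\mathcal T_1$. ∎

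A rule is *weakly resolute* if no election has two or more winners under it.

**Theorem 3** ([4, Theorem 3])**.** *For every voting rule $\mathcal E$ and every method $\mathcal M\in\{\mathrm{UAC},\mathrm{AC},\mathrm{AV},\mathrm{DC},\mathrm{DV}\}$, these three statements are equivalent:*

1. *$\mathcal E$ is weakly resolute;*
2. *$\mathcal E\text{-CC-}\mathcal M\text{-UW}=\mathcal E\text{-CC-}\mathcal M\text{-NUW}$;*
3. *$\mathcal E\text{-DC-}\mathcal M\text{-UW}=\mathcal E\text{-DC-}\mathcal M\text{-NUW}$.*

*Proof.* If 1 holds, then "a winner" and "the unique winner" mean the same thing, so 2 and 3 hold.

If 1 fails, let $p$ be a tied winner of some election $(C,V)$. On the bare input with this election and focus $p$, the only final election is $(C,V)$ itself. That input therefore lies in the CC-NUW and DC-UW types, but not in the CC-UW and DC-NUW types. So 2 and 3 both fail. ∎

This witness is the one used in [4] for $3\Rightarrow1$. Using it against both equalities removes the longest step of that proof, $2\Rightarrow3$, which transfers an action between inputs with different focus candidates. Since deleting candidates and deleting voters share their bare inputs, the second paragraph also gives the noncontainments of [4, Theorem 4] for rules that are not weakly resolute.

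## 4 Conclusions and Future Work

The universal separation theorem follows from one observation: with one candidate and no votes, every election in which that candidate runs is the same election. The argument depends only on (F1)–(F3), so checking those features is enough to extend it to a new control method that allows this input.

We have not revisited the remaining results of [4], which compare deleting candidates with deleting voters and treat concrete voting rules. It would be interesting to find an exact condition on a rule for a given constructive partition type and a given destructive partition type to be incomparable. The question from [4] of characterizing collapses between partition types is also left open here.
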